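# Exact Packing of Non-Restless Competitors: A Sharp Threshold for the Index-Knapsack Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract** The index-knapsack heuristic allocates a renewable capacity by solving, in every period, a knapsack problem whose values come from bandit indices. In this paper we ask when it is safe to solve this knapsack problem exactly instead of greedily. We consider non-restless finite-state competitors with nonnegative rewards and discount factor $\beta$, each demanding a fixed share of at most $\delta$ of the capacity. The answer is governed by $\kappa=\delta/(1-\beta)$. We prove that the heuristic earns at least the fraction $\min\{3/4,\,1-\kappa\}$ of the optimal revenue. For $\kappa\ge 1/4$ its worst-case ratio equals $\max\{0,1-\kappa\}$ up to an additive $3(1-\beta)$. Thus, as $\beta\to1$ with $\kappa$ fixed, a positive guarantee survives if and only if $\kappa<1$. The collapse occurs already for deterministic competitors with at most two states and almost equal demands, on instances where the greedy index rule is almost optimal. For deterministic competitors and $\delta>(1-\beta)/\beta$, the worst-case ratio is exactly $1-\beta$.

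**Keywords** resource allocation · knapsack problem · multi-armed bandits · Gittins index · index-knapsack heuristic · worst-case analysis

## 1 Introduction

A knapsack problem can be solved exactly, or approximately by the greedy rule of Dantzig (1957). When it is solved once, the exact solution is of course at least as good. Jacko (2016) carried this comparison over to dynamic resource allocation. He observed that the index rule is the greedy solution of a knapsack problem in which the value of a competitor is its demand times its index, and he proposed to solve that problem exactly in every period. The resulting *index-knapsack* (IK) heuristic and its variants have been used for

- promotion of perishable items (Jacko, 2016)
- promotion of perishable inventories (Graczová and Jacko, 2014)
- scheduling of requests in a quantum switch with limited memory (Banerjee et al, 2026).

In Jacko's experiments the mean suboptimality gap of the index rule was more than ten times that of IK, and he left provable bounds as an open problem. We ask a different question: *can the exact knapsack step itself do harm, and if so, when?*

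To isolate this step we consider non-restless competitors, which stay frozen while they receive no capacity. Their index is the Gittins index, which gives an optimal policy when only one competitor fits at a time. The answer then depends on how two numbers compare. One is $1/\delta$, roughly the number of competitors that the knapsack is sure to hold. The other is $1/(1-\beta)$, the effective number of periods. If the first exceeds the second by a constant factor, IK earns a constant fraction of the optimum. If the second is larger, IK may earn only a fraction of order $1-\beta$.

For instance, let $\beta=0.99$. If no competitor demands more than $1/400$ of the capacity, IK earns at least 75% of the optimum. With demands up to $1/200$ it earns at least 50%, and this is nearly tight. With all demands close to $1/99$ it can earn about 1%, while the index rule is almost optimal.

Section 2 formulates the problem, and Section 3 discusses special cases and earlier work. Section 4 gives the guarantee and the exchange inequality behind it. Section 5 shows that the guarantee is sharp, and that it fails for general approximate knapsack solutions. The longer proofs are in the appendices.

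## 2 Knapsack Problem for Non-Restless Competitors

Decisions are made at epochs $s=0,1,2,\dots$, and rewards are discounted by a factor $0<\beta<1$. A capacity $W$ is available in every period to a finite set $\mathcal I$ of competitors. We write $z^+:=\max\{z,0\}$.

### 2.1 MDP Model of Competitor

Competitor $i$ has a demand $W_i>0$, a finite state space $\mathcal X_i$ and a given initial state. If it is *active* in state $x$, it earns $R_i(x)\ge0$ and moves to state $y$ with probability $P_i(x,y)$, independently of the others. If it is *passive*, it earns nothing and keeps its state. It is *deterministic* if every $P_i(x,y)$ is 0 or 1.

Write $w(\mathcal B):=\sum_{i\in\mathcal B}W_i$, and say that $\mathcal B$ *fits* if $w(\mathcal B)\le W$. A non-anticipative policy $\pi$ chooses at each epoch an active set $\mathcal A_s$ that fits. With $X_i(s)$ the state at epoch $s$, its revenue is

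$$D^\pi:=\mathbb E\sum_{s\ge0}\beta^s\sum_{i\in\mathcal A_s}R_i(X_i(s)).$$

The optimal revenue is $D^{\rm MAX}$. Throughout, $0<\delta\le1$ is a number such that $W_i\le\delta W$ for all $i$, and

$$\kappa:=\frac{\delta}{1-\beta}.$$

### 2.2 Index Values

For a charge $\lambda\ge0$ per unit of capacity, let $U_i(\cdot,\lambda)$ be the unique solution of

$$U_i(x,\lambda)=\max\Big\{0,\;R_i(x)-\lambda W_i+\beta\sum_yP_i(x,y)U_i(y,\lambda)\Big\}.\tag{1}$$

The *index value* of state $x$ is $\nu_i^*(x):=\min\{\lambda\ge0:U_i(x,\lambda)=0\}$. It is the Gittins index divided by $W_i$. Along the trajectory of a policy we write $\nu_i(s):=\nu^*_i(X_i(s))$.

### 2.3 Two Heuristics

**Index-knapsack (IK) heuristic.** At epoch $s$, activate a set that maximizes $v_s(\mathcal B):=\sum_{i\in\mathcal B}W_i\nu_i(s)$ among all sets that fit.

**Index rule (IR).** At epoch $s$, sort the competitors by nonincreasing index and activate the longest initial segment that fits. The remaining capacity may be used in any way or left empty.

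Ties are broken arbitrarily in both heuristics.

## 3 Special Cases

### 3.1 Knapsack Problem

In the limiting case $\beta=0$ only the first period counts. The problem is then a knapsack problem and IK is optimal (Jacko, 2016, Theorem 3). The greedy solution loses at most the fraction $\delta$.

### 3.2 Multi-armed Bandit Problem

If every demand equals $W$, both heuristics are the Gittins index rule, which is optimal (Gittins and Jones, 1974). For this case Glazebrook (1982) bounded the loss of other policies through their index shortfalls. Moseley et al (2025) showed that the Gittins rule for job scheduling can fail badly under small errors in the job size distributions. In our setting the model and the indices are exact.

With several equal slots the index rule is optimal only under further conditions. Examples are suitably separated indices (Pandelis and Teneketzis, 1999) and an infinite supply of ex ante identical arms (Bergemann and Välimäki, 2001). Glazebrook and Wilkinson (2000) designed index-based policies for parallel machines with additive loss of the order of the discount rate. Glazebrook and Minty (2009) introduced indices for general resource requirements and developed suboptimality bounds for index heuristics. We know of no published worst-case ratio for IK with unequal demands and general non-restless competitors.

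The following class plays the role of an infinite supply of arms.

**Definition 1 (Reserve)** An instance *has a reserve* if, for some $c\ge0$,

(i) the single-state competitors with index $c$ have total demand greater than $W$, and

(ii) the competitors with initial index greater than $c$ fit together.

On this class the index rule loses at most the fraction $\delta$ (Proposition 1). Any larger loss of IK is therefore due to the knapsack step.

## 4 Guarantee for Index-Knapsack Heuristic

The main result of this section is the following.

**Theorem 1 (Guarantee)** *In every instance of the model of Section 2,*

$$D^{\rm IK}\ge\min\{3/4,\;1-\kappa\}\,D^{\rm MAX}.$$

*If the instance has a reserve, then $D^{\rm IK}\ge(1-\kappa)D^{\rm MAX}$.*

The proof is in Appendix B, after preliminaries in Appendix A. Here we explain the idea and prove its central step.

An index promises a reward rate on the condition that the competitor stays active until its index falls. To obtain a better packing, IK may drop a competitor whose index has risen, and then the promised reward is postponed. We must bound how fast such postponed rewards accumulate.

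Along the trajectory of any policy, define the *critical index* and its running minimum by

$$\bar\nu_s:=\min\big\{\lambda\ge0:\ \{i:\nu_i(s)>\lambda\}\text{ fits}\big\},\qquad c_s:=\min_{u\le s}\bar\nu_u.$$

Note that if $0<c\le\bar\nu_s$, then $\{i:\nu_i(s)\ge c\}$ does not fit. Define also

$$J_s:=\sum_{i\notin\mathcal A_s}W_i\big(\nu_i(s)-c_s\big)^+,\qquad K_s(c):=cW-\sum_{i\in\mathcal A_s}W_i\min\{\nu_i(s),c\}.$$

Thus $J_s$ measures the high indices left outside the knapsack. The function $K_s$ measures the capacity that is empty or given to low indices. It is convex and nonnegative for $c\ge0$, and $K_s(0)=0$.

**Lemma 1 (Exchange Inequality)** *Under IK, on every sample path and for every $s$,*

$$J_s+\sum_{u=0}^sK_u(c_s)\le(s+1)\,\delta W c_s.\tag{2}$$

*Proof* Put $c:=c_s$. Let $\mathcal B$ be any set that fits and whose members have $\nu_i(s)>c$. If $c>0$, add competitors with index at least $c$, one at a time, until the next one does not fit. The resulting set $\mathcal B'$ has $w(\mathcal B')>(1-\delta)W$. If $c=0$, put $\mathcal B':=\mathcal B$. In both cases

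$$v_s(\mathcal B')\ge(1-\delta)Wc+\sum_{i\in\mathcal B}W_i(\nu_i(s)-c)^+.$$

By the definitions of $J_s$ and $K_s$,

$$v_s(\mathcal A_s)=Wc-K_s(c)+\sum_{i\in\mathcal I}W_i(\nu_i(s)-c)^+-J_s.\tag{3}$$

Since $v_s(\mathcal A_s)\ge v_s(\mathcal B')$, we obtain

$$J_s+K_s(c)\le\delta Wc+\sum_{i\notin\mathcal B}W_i(\nu_i(s)-c)^+.\tag{4}$$

We now prove (2) by induction on $s$.

Suppose that $s=0$ or $c_s<c_{s-1}$. Then $c=\bar\nu_s$, so we may take $\mathcal B=\{i:\nu_i(s)>c\}$, and (4) gives $J_s+K_s(c)\le\delta Wc$. This settles $s=0$. For $s\ge1$, convexity and the induction hypothesis give

$$\sum_{u<s}K_u(c)\le\frac{c}{c_{s-1}}\sum_{u<s}K_u(c_{s-1})\le s\,\delta Wc,$$

and (2) follows.

Suppose instead that $s\ge1$ and $c_s=c_{s-1}$. Take $\mathcal B=\{i\in\mathcal A_{s-1}:\nu_i(s)>c\}$. Competitors outside $\mathcal A_{s-1}$ have kept their indices, so the sum in (4) equals $J_{s-1}$. Adding (4) to the induction hypothesis gives (2). □

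The quantity $\delta Wc_s$ is the usual allowance for rounding in a knapsack problem. In (2) it is multiplied by $s+1$, because the loss from each earlier packing may persist. Discounted summation turns this factor into the $1/(1-\beta)$ in $\kappa$.

As a yardstick, we record two cases in which the rounding losses do not accumulate. The proof is in Appendix C, and we have not tried to optimize the constant $3/4$.

**Proposition 1** *For every $0<\beta<1$,*

(i) *$D^{\rm IR}\ge\frac34(1-\delta)D^{\rm MAX}$, and $D^{\rm IR}\ge(1-\delta)D^{\rm MAX}$ if the instance has a reserve;*

(ii) *the same bounds hold for IK if no transition increases an index.*

Part (ii) covers the product assortment problem of Jacko (2016, Appendix A.2) with nonperishable items.

## 5 Worst-Case Performance

### 5.1 Sharpness of Guarantee

The accumulation allowed by Lemma 1 does occur.

**Theorem 2 (Worst-Case Instances)** *Let $1/2<\beta<1$, $0<\delta\le1$ and $\varepsilon>0$. Put*

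$$m:=\lfloor1/\delta\rfloor,\qquad r:=\min\Big\{m,\ \Big\lceil\frac{\beta}{1-\beta}\Big\rceil-1\Big\}.$$

*There is an instance with a reserve in which, however ties are broken,*

$$D^{\rm IK}\le\Big(1-\frac{\beta r}{m}+\varepsilon\Big)D^{\rm MAX}\qquad\text{and}\qquad D^{\rm IR}\ge(1-\varepsilon)D^{\rm MAX}.$$

*Its competitors are deterministic and have at most two states, and $D^{\rm MAX}>0$. Its demands are integers, at most $\delta W$, and within a factor $1+\varepsilon$ of one another.*

The construction is in Appendix D. In each period IK starts $r$ projects that would pay from their second active period onward. It adds one slightly smaller competitor, which pays once and makes the packing perfect. In the next period the started projects have higher indices, but no equally full packing of valuable competitors contains any of them. So IK abandons them and starts $r$ new ones.

For deterministic competitors there is a matching floor.

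**Proposition 2** *If all competitors are deterministic, then $D^{\rm IK}\ge(1-\beta)D^{\rm MAX}$.*

*Proof* Let an active competitor earn $R$ while its value $W_i\nu_i^*$ changes from $v$ to $v'$. By (5) and (6) in Appendix A, taken at $\lambda=v/W_i$,

$$v\le R+\frac{\beta}{1-\beta}(v'-v)^+.$$

If $v'\le v$, this gives $v\le R$. Otherwise it gives $v\le(1-\beta)R+\beta v'$. In both cases $v\le R+\beta v'$.

Put $M_s:=v_s(\mathcal A_s)$. The set $\mathcal A_s$ still fits at epoch $s+1$, so the reward of period $s$ is at least $M_s-\beta M_{s+1}$. Hence $D^{\rm IK}\ge M_0$. On the other hand, Lemma 2(ii) in Appendix A gives $D^{\rm MAX}\le M_0/(1-\beta)$. □

Let $\rho(\beta,\delta)$ be the infimum of $D^{\rm IK}/D^{\rm MAX}$ over all instances with discount factor $\beta$, demands at most $\delta W$ and $D^{\rm MAX}>0$, and over all ways of breaking ties.

**Theorem 3 (Threshold)**

(i) *If $\kappa\ge1/4$, then*
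$$(1-\kappa)^+\le\rho(\beta,\delta)\le(1-\kappa)^++3(1-\beta).$$

(ii) *For the infimum over instances with a reserve, the same bounds hold for every $\kappa>0$.*

(iii) *If $\delta>(1-\beta)/\beta$, the infimum over deterministic instances equals $1-\beta$.*

*In particular, as $\beta\to1$ with $\kappa$ fixed, $\rho(\beta,\delta)$ stays bounded away from zero if and only if $\kappa<1$.*

*Proof* The lower bounds follow from Theorem 1 and Proposition 2. The upper bounds in (i) and (ii) are trivial for $\beta\le1/2$, so let $\beta>1/2$ and apply Theorem 2. If $r=m$, then $1-\beta r/m=1-\beta$. Otherwise $r\ge\beta/(1-\beta)-1$, and

$$\frac{\beta r}{m}\ge\delta\Big(\frac{\beta^2}{1-\beta}-\beta\Big)=\kappa-(1+2\beta)\delta\ge\kappa-3\delta.$$

Both infima are therefore at most $\max\{1-\beta,\,1-\kappa+3\delta\}$. This proves the upper bounds for $\delta\le1-\beta$. They follow for larger $\delta$ because the infima are nonincreasing in $\delta$.

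In (iii) we have $1\le m<\beta/(1-\beta)$, so $\beta>1/2$ and $r=m$. The final statement follows from (i) and Theorem 1. □

### 5.2 Approximate Knapsack Solutions

Both the exact and the greedy packings are nearly optimal in each period. One might expect this property alone to give a guarantee when $\kappa$ is small. It does not.

**Proposition 3** *Fix $\beta$, $\delta$ and $\varepsilon>0$. There are an instance with equal demands at most $\delta W$ and $D^{\rm MAX}>0$, and a policy $\pi$, such that $v_s(\mathcal A_s)$ is always at least $1-\varepsilon$ times the knapsack optimum, but $D^\pi\le\varepsilon D^{\rm MAX}$.*

*Proof* Take $W=m\ge1/\delta$ and $m+1$ competitors with unit demands. Each pays 0 in its first $mk$ active periods and 1 in every later one. After $j$ active periods its index is $\beta^{(mk-j)^+}$.

Let $\pi$ leave out one competitor at a time, in cyclic order. The numbers of active periods differ by at most one, so all indices are within a factor $\beta$ of the largest. The active set differs from an optimal packing by at most one swap. Its relative error is thus at most $(1-\beta)/(\beta m)$, which is below $\varepsilon$ for large $m$.

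Policy $\pi$ earns nothing before epoch $(m+1)k$ and at most $m$ per period afterwards. Keeping $m$ competitors active throughout earns $m$ per period from epoch $mk$. Hence $D^\pi\le\beta^kD^{\rm MAX}$, and we take $k$ large. □

## 6 Conclusion

For non-restless competitors, we have shown that the worst-case effect of the exact knapsack step is governed by the ratio of the largest demand share to $1-\beta$. Small demands alone do not protect the index-knapsack heuristic, although they do protect the index rule. By Proposition 1(i), the knapsack step is safe for every discount factor if it is applied only to the capacity left by the greedy segment.

Our guarantees do not cover restless competitors, such as items with individual deadlines, and they say nothing against the good average performance reported for those. Three questions remain in the non-restless model. We have not determined the worst-case ratio for $\kappa<1/4$ without a reserve. We do not know whether it is positive for stochastic competitors when $\kappa\ge1$. Finally, our worst-case instances use finely tuned demands, and better guarantees may hold when the demands are small integers.

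## References

Banerjee S, Mitrolaris S, Ulukus S (2026) Index-based scheduling for a resource-constrained quantum switch. arXiv:2603.23476

Bergemann D, Välimäki J (2001) Stationary multi-choice bandit problems. Journal of Economic Dynamics and Control 25:1585–1594

Dantzig GB (1957) Discrete-variable extremum problems. Operations Research 5(2):266–277

Gittins JC, Jones DM (1974) A dynamic allocation index for the sequential design of experiments. In: Gani J (ed) Progress in Statistics, North-Holland, Amsterdam, pp 241–266

Glazebrook KD (1982) On the evaluation of suboptimal strategies for families of alternative bandit processes. Journal of Applied Probability 19:716–722

Glazebrook KD, Minty R (2009) A generalized Gittins index for a class of multiarmed bandits with general resource requirements. Mathematics of Operations Research 34(1):26–44

Glazebrook KD, Wilkinson DJ (2000) Index-based policies for discounted multi-armed bandits on parallel machines. Annals of Applied Probability 10(3):877–896

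Graczová D, Jacko P (2014) Generalized restless bandits and the knapsack problem for perishable inventories. Operations Research 62(3):696–711

Jacko P (2016) Resource capacity allocation to stochastic dynamic competitors: Knapsack problem for perishable items and index-knapsack heuristic. Annals of Operations Research 241:83–107

Moseley B, Newman H, Pruhs K, Zhou R (2025) Robust Gittins for stochastic scheduling. arXiv:2504.10743

Pandelis DG, Teneketzis D (1999) On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. Mathematical Methods of Operations Research 50:449–461

Skowron P, Rzadca K (2013) Non-monetary fair scheduling: A cooperative game theory approach. In: Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures

Weber R (1992) On the Gittins index for multiarmed bandits. Annals of Applied Probability 2(4):1024–1033

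## A Preliminaries of Charge Analysis

The function $U_i(x,\lambda)$ is the value of an optimal stopping problem with running reward $R_i-\lambda W_i$. It is therefore nonincreasing in $\lambda$ and Lipschitz with constant $W_i/(1-\beta)$. Since it vanishes at $\lambda=\nu_i^*(x)$,

$$0\le(1-\beta)U_i(x,\lambda)\le W_i\big(\nu_i^*(x)-\lambda\big)^+.\tag{5}$$

Moreover,

$$U_i(x,\lambda)=R_i(x)-\lambda W_i+\beta\sum_yP_i(x,y)U_i(y,\lambda)\qquad\text{for }0\le\lambda\le\nu_i^*(x).\tag{6}$$

For $\lambda<\nu_i^*(x)$ this follows from (1) and $U_i(x,\lambda)>0$. At $\lambda=\nu_i^*(x)>0$ it follows by continuity, and at $\lambda=0$ from $R_i\ge0$.

We use the *prevailing charges* of Weber (1992),

$$\gamma_i(s):=\min_{u\le s}\nu_i(u).$$

Part (ii) of the next lemma is Weber's bound. Part (i) adds to his argument an estimate of the cost of interruptions.

**Lemma 2** *Let $\pi$ be any policy.*

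(i) *Let the charges $h_i(s)\ge0$ be bounded, nonincreasing in $s$, and known at epoch $s$. Then*

$$D^\pi\ge\mathbb E\sum_s\beta^s\Bigg[\sum_{i\in\mathcal A_s:\ \nu_i(s)\ge h_i(s)}W_ih_i(s)-\sum_{i\notin\mathcal A_s}W_i\big(\nu_i(s)-h_i(s)\big)^+\Bigg].$$

(ii) *We have $D^\pi\le\mathbb E\sum_s\beta^s\sum_{i\in\mathcal A_s}W_i\gamma_i(s)$. In particular, $(1-\beta)D^{\rm MAX}$ is at most the knapsack optimum at epoch 0.*

*Proof* Let $\mathbb E_s$ denote expectation given the history up to and including the choice of $\mathcal A_s$. Put $u_i(s):=U_i(X_i(s),h_i(s))$ and

$$d_i(s):=R_i(X_i(s))\mathbf 1\{i\in\mathcal A_s\}+\beta\,\mathbb E_su_i(s+1)-u_i(s).$$

Telescoping gives

$$D^\pi=\mathbb E\sum_iu_i(0)+\mathbb E\sum_s\beta^s\sum_id_i(s).\tag{7}$$

Since the charges are nonincreasing,

$$u_i(s+1)\ge U_i\big(X_i(s+1),h_i(s)\big).\tag{8}$$

There are three cases.

- If $i$ is active and $\nu_i(s)\ge h_i(s)$, then (6) and (8) give $d_i(s)\ge W_ih_i(s)$.
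- If $i$ is active and $\nu_i(s)<h_i(s)$, then $u_i(s)=0$, so $d_i(s)\ge0$.
- If $i$ is passive, then (8) and (5) give $d_i(s)\ge-(1-\beta)u_i(s)\ge-W_i(\nu_i(s)-h_i(s))^+$.

As $u_i(0)\ge0$, this proves (i).

For (ii), take $h_i=\gamma_i$. Then $u_i(0)=0$. Also (8) is an equality, because either the charge is unchanged or both sides vanish. Thus $d_i(s)=W_i\gamma_i(s)$ for active $i$, and $d_i(s)\le0$ for passive $i$. Now use (7). The last claim follows from $\gamma_i(s)\le\nu_i(0)$. □

Along the trajectory of any policy, define

$$L_s:=Wc_s+\sum_{i\in\mathcal I}W_i\big(\gamma_i(s)-c_s\big)^+.$$

We compare this quantity with the optimal revenue one charge level at a time.

Generate in advance independent Markov chains $Y_i(0),Y_i(1),\dots$, and let $Y_i(k)$ be the state of competitor $i$ after $k$ active periods. This places all policies on one probability space. For a level $\lambda\ge0$ put

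$$\ell_i:=\inf\{k:\nu_i^*(Y_i(k))\le\lambda\},\qquad\tau:=\inf\{s:c_s\le\lambda\},$$

where $\inf\emptyset=\infty$. Then $\gamma_i(s)>\lambda$ if and only if $i$ has been active fewer than $\ell_i$ times before epoch $s$. Put further

$$b_s:=\begin{cases}W,&s<\tau,\\ w(\{i:\gamma_i(s)>\lambda\}),&s\ge\tau,\end{cases}$$

and, for $n\ge1$,

$$G_n:=\sum_{s<n}b_s,\qquad H_n:=\min\Big\{nW,\ \sum_iW_i\min\{\ell_i,n\}\Big\}.$$

All these quantities depend on $\lambda$ and on the sample path, but $H_n$ does not depend on the policy. For any such sequence $F_n$ write

$$\langle F_n\rangle:=\mathbb E\int_0^\infty(1-\beta)\sum_{n\ge1}\beta^{n-1}F_n\,d\lambda.$$

The sequences used below are $O(n)$ and vanish when $\lambda$ exceeds the largest index value, so all sums and integrals converge absolutely.

Part (ii) of the next lemma is a version of the $3/4$ utilization bound for greedy scheduling on parallel machines (see Skowron and Rzadca, 2013).

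**Lemma 3** *For any policy,*

(i) *$D^{\rm MAX}\le\langle H_n\rangle$ and $\mathbb E\sum_s\beta^sL_s=\langle G_n\rangle$;*

(ii) *$G_n=nW\ge H_n$ for $n\le\tau$, and $G_n\ge\frac34H_n$ for $n>\tau$;*

(iii) *if the instance has a reserve, then $G_n\ge H_n$ for all $n$.*

*Proof* (i) Under an optimal policy, with its own active sets and prevailing charges,

$$\sum_{i\in\mathcal A_s}W_i\gamma_i(s)=\int_0^\infty w(\{i\in\mathcal A_s:\gamma_i(s)>\lambda\})\,d\lambda.$$

The sum of the integrands over $s<n$ is at most $H_n$, since each is at most $W$ and competitor $i$ is counted at most $\min\{\ell_i,n\}$ times. For the given policy, $L_s=\int_0^\infty b_s\,d\lambda$. Both claims now follow from Lemma 2(ii) and the identity

$$\sum_s\beta^sz_s=(1-\beta)\sum_{n\ge1}\beta^{n-1}\sum_{s<n}z_s.$$

(ii) The case $n\le\tau$ is immediate, so let $n>\tau$. Let $k_i$ be the number of active periods of $i$ before epoch $\tau$, so that $\sum_iW_ik_i\le\tau W$. Put

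$$x_j:=w(\{i:\ell_i>k_i+j\}),\qquad Z:=\sum_{j=0}^{n-1}x_j=\sum_iW_i\min\{(\ell_i-k_i)^+,n\}.$$

Then $H_n\le\tau W+Z$. Competitor $i$ is active at most $k_i+j$ times before epoch $\tau+j$, so $b_{\tau+j}\ge x_j$. The sequence $x_j$ is nonincreasing. With $\theta:=\tau/n$ we obtain

$$\begin{aligned}G_n&\ge\tau W+(1-\theta)Z\ \ge\ \tau W+(1-\theta)(H_n-\tau W)\\&=\theta^2nW+(1-\theta)H_n\ \ge\ (1-\theta+\theta^2)H_n.\end{aligned}\tag{9}$$

Finally, $1-\theta+\theta^2\ge3/4$.

(iii) With $c$ as in Definition 1, we have $\bar\nu_0=c$ and $\bar\nu_s\ge c$ for all $s$. Thus $c_s=c$ throughout, and $\tau$ is either $0$ or $\infty$. Use (9) with $\theta=0$ in the first case, and (ii) in the second. □

## B Proof of Theorem 1

We may assume $\kappa<1$, since $D^{\rm IK}\ge0$. Lemma 2(i) with $h_i=\gamma_i$ gives $D^{\rm IK}\ge\mathbb E\sum_s\beta^sN_s$, where

$$N_s:=v_s(\mathcal A_s)-\sum_{i\in\mathcal I}W_i\big(\nu_i(s)-\gamma_i(s)\big).$$

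Fix $s$ and put $c:=c_s$. Substitute (3), and split both $\nu_i(s)$ and $\gamma_i(s)$ by $z=(z-c)^++\min\{z,c\}$. This gives

$$N_s=L_s-J_s-K_s(c)-\sum_iW_i\big[\min\{\nu_i(s),c\}-\min\{\gamma_i(s),c\}\big].\tag{10}$$

Only competitors with $\gamma_i(s)<\nu_i(s)$ contribute to the last sum. For such an $i$, let $u<s$ be the last epoch up to $s$ at which $\nu_i(u)=\gamma_i(s)$. Its index changed in period $u$, so $i\in\mathcal A_u$. Its contribution is at most $W_i[c-\min\{\nu_i(u),c\}]$. Since $w(\mathcal A_u)\le W$, the last sum in (10) is at most

$$\sum_{u<s}\sum_{i\in\mathcal A_u}W_i\big[c-\min\{\nu_i(u),c\}\big]\le\sum_{u<s}K_u(c).$$

Lemma 1 now yields

$$N_s\ge L_s-(s+1)\,\delta Wc_s.\tag{11}$$

We have $c_s=\int_0^\infty\mathbf 1\{s<\tau\}\,d\lambda$ and $\delta=(1-\beta)\kappa$. Writing $n=s+1$,

$$\mathbb E\sum_s\beta^s(s+1)\,\delta Wc_s=\big\langle\kappa nW\,\mathbf 1\{n\le\tau\}\big\rangle.$$

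By (11) and Lemma 3(i),

$$D^{\rm IK}\ge\big\langle G_n-\kappa nW\,\mathbf 1\{n\le\tau\}\big\rangle.$$

For $n\le\tau$, the expression in brackets equals $(1-\kappa)nW\ge(1-\kappa)H_n$. For $n>\tau$ it equals $G_n$. This is at least $\frac34H_n$ in general, and at least $H_n$ if there is a reserve. Since $\langle H_n\rangle\ge D^{\rm MAX}$, both claims follow. □

## C Proof of Proposition 1

In both parts it suffices to prove

$$D^\pi\ge\mathbb E\sum_s\beta^s(L_s-\delta Wc_s).\tag{12}$$

Indeed $Wc_s\le L_s$, so the right-hand side is at least $(1-\delta)\langle G_n\rangle$, and Lemma 3 applies.

(i) The greedy segment contains every competitor with index above $\bar\nu_s$. All passive competitors therefore have index at most $\bar\nu_s$, and they still do at epoch $s+1$. Hence $\{i:\nu_i(s+1)>\bar\nu_s\}\subseteq\mathcal A_s$, which fits. It follows that $\bar\nu_{s+1}\le\bar\nu_s$ and $c_s=\bar\nu_s$.

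Apply Lemma 2(i) with $h_i(s):=\max\{\gamma_i(s),c_s\}$. The passive terms vanish. Every member of the segment has index at least $c_s$, and thus $\nu_i(s)\ge h_i(s)$. The segment contains every $i$ with $\gamma_i(s)>c_s$, and its demand exceeds $(1-\delta)W$ if $c_s>0$. It therefore contributes at least $L_s-\delta Wc_s$. Other active competitors contribute nonnegative terms, so (12) holds.

(ii) Here $\gamma_i(s)=\nu_i(s)$, so $N_s=v_s(\mathcal A_s)$. Also $\bar\nu_s$ is nonincreasing, so $c_s=\bar\nu_s$. Equations (3) and (4), with $\mathcal B=\{i:\nu_i(s)>c_s\}$, give $N_s\ge L_s-\delta Wc_s$. This proves (12). □

## D Proof of Theorem 2

We have $1\le r\le m$, $r(1-\beta)<\beta$ and $(m+1)\delta>1$. Fix an integer $n\ge1$ and a number $\eta$ with $r(1-\beta)<\eta<\beta$. Since $r\beta+\eta>r$, we can choose

$$1>a_1>a_2>\dots>a_n>\frac{r}{r\beta+\eta}.\tag{13}$$

Put $e_j:=(mr+1)^{n-j}$ for $0\le j\le n$, so that $e_{j-1}>mre_j$. Let $Q$ be a large integer and $W:=(m+1)Q$. The competitors are as follows, with one *batch* of $r$ projects and one lure for each $j=1,\dots,n$.

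| Type | Number | Demand | First reward | Each later reward | Initial value $W_i\nu_i^*$ | Later value |
|---|---|---|---|---|---|---|
| regular | $m-r$ | $Q$ | $1$ | $1$ | $1$ | $1$ |
| reserve | $m+1$ | $Q+e_0$ | $1$ | $1$ | $1$ | $1$ |
| project of batch $j$ | $r$ | $Q+e_j$ | $0$ | $a_j$ | $\beta a_j$ | $a_j$ |
| lure of batch $j$ | $1$ | $Q-re_j$ | $\eta a_j$ | $0$ | $\eta a_j$ | $0$ |

The values in the last two columns follow directly from (1). Take $Q$ so large that:

- all demands are positive, at most $\delta W$, and within a factor $1+\varepsilon$ of one another;
- any $m$ competitors fit, and no $m+2$ competitors fit;
- $\beta/(Q-re_1)<1/(Q+e_0)$.

By the last condition, only the regular competitors have initial index above $c:=1/(Q+e_0)$. They fit together, while the reserve competitors do not. So the instance has a reserve.

*Behavior of IK.* We claim that at epoch $j-1$, for $1\le j\le n$, the unique optimal packing consists of the regular competitors and batch $j$. Suppose by induction that the earlier batches have each been active once and the other batches are untouched.

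The claimed set has demand exactly $W$. Its value is $m-r+a_j(r\beta+\eta)$, which exceeds $m$ by (13). Every competitor has value at most 1. An optimal set therefore has exactly $m+1$ members, all of positive value. In particular, it contains no used lure.

Each of its members thus has demand at least $Q-re_j$. A reserve competitor or a started project has demand at least $Q+e_{j-1}$. If the set contained one, its demand would be at least

$$(m+1)Q+e_{j-1}-mre_j>W.$$

Hence it consists of regular competitors and members of batches $j,\dots,n$.

It must contain a lure. Otherwise it would contain a project and no member of demand below $Q$, and it would not fit. One lure contributes at most $\eta a_j$, with equality only for the lure of batch $j$. The other $m$ members contribute at most $m-r+r\beta a_j$. Since $\eta<\beta$, equality holds only for the regular competitors together with the projects of batch $j$. This proves the claim.

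So IK earns at most $m-r+\eta$ in each of the first $n$ periods, and at most $m+1$ in each later one. Therefore

$$(1-\beta)D^{\rm IK}\le m-r+\eta+(m+1)\beta^n.$$

*Behavior of IR.* The index rule selects the regular competitors and $r$ reserve competitors. The remaining capacity $Q-re_0$ is smaller than every demand, so nothing else is activated and no state changes. It earns $m$ in every period. By Lemma 2(ii) and the claim for $j=1$,

$$m=(1-\beta)D^{\rm IR}\le(1-\beta)D^{\rm MAX}\le m-r+r\beta+\eta.$$

Let $\eta\downarrow r(1-\beta)$ and $n\to\infty$, choosing the $a_j$ and $Q$ anew each time. Then $D^{\rm IR}/D^{\rm MAX}\to1$, and

$$\limsup\frac{D^{\rm IK}}{D^{\rm MAX}}\le\frac{m-r+r(1-\beta)}{m}=1-\frac{\beta r}{m}.\qquad\square$$
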